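# An Accelerated Proximal Gradient Method for Composite Multiobjective Optimization on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper accelerates the Riemannian multiobjective proximal gradient method of Chen, whose merit function decays at the rate $\mathcal O(1/k)$. The new method decreases all objectives monotonically. After $k$ proximal subproblems, its merit function satisfies an explicit $\mathcal O(1/k^2)$ bound, and it is $o(1/k^2)$ on every fixed problem. The hypotheses are weaker than those of the $\mathcal O(1/k)$ theorem: the retraction is arbitrary, geodesic convexity of the objectives suffices, and no distortion condition is imposed. Faster rates follow under a growth condition, with no change to the algorithm. We also give an inexact variant with a fixed relative tolerance and an adaptive variant that needs no Lipschitz constants.

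**Keywords:** Riemannian optimization, Multiobjective optimization, Accelerated proximal gradient method, Retraction, Merit function

## 1 Introduction

First-order methods on Riemannian manifolds usually move by retractions, which are cheaper than the exponential map [1]. Acceleration, however, has mostly been analyzed with exact geometric operations. For a single geodesically convex objective, accelerated rates were proved by Kim and Yang [2], Martínez-Rubio and Pokutta [3], and Zhou [4]. For composite objectives, Riemannian proximal gradient methods have the rate $\mathcal O(1/k)$ [5, 6]. Feng et al. [7] obtained acceleration under a retraction-convexity hypothesis on the nonsmooth term.

Multiobjective descent methods improve several objectives together without fixing weights [8]. Their progress can be measured by the merit function $u_0$ of [9]. In Euclidean spaces, the proximal gradient method gives $u_0(x_k)=\mathcal O(1/k)$ [10], and its accelerated version gives $\mathcal O(1/k^2)$ [11]. As in the scalar case [12], suitable momentum rules give $o(1/k^2)$; see Huang [13]. Nguyen [14] obtained accelerated rates over probability measures by lifting to a convex problem in a Hilbert space.

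The work closest to ours is that of Chen [15], who introduced the Riemannian multiobjective proximal gradient method (RMPGM) for objectives $F_i=f_i+g_i$. Theorem 2 of [15] is an ergodic estimate that implies $u_0(x_k)=\mathcal O(1/k)$. It requires each $f_i$ and each $g_i$ to be retraction-convex on a neighborhood $\Omega$ of the initial level set. It also requires the distortion condition of [5]:
$$
\Big|\,\|R_x^{-1}z-R_x^{-1}y\|^2-\|R_y^{-1}z\|^2\Big|\le\kappa_\Omega\|R_x^{-1}y\|^2,\qquad x,y,z\in\Omega. \tag{1}
$$
We show in Proposition 2 that (1) forces $R$ to agree locally with the exponential map.

There are two obstacles to a faster rate for general retractions. First, the pullback of a geodesically convex function is in general only weakly convex. The resulting error is quadratic in the momentum and exceeds the vanishing damping of an accelerated scheme. Second, all objectives must decrease, while the multipliers change at each step and $u_0$ is a supremum over comparison points. There is therefore no fixed scalar function or minimizer on which to base the analysis.

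This paper makes the following contributions.

- **Accelerated method.** We construct a monotone method, A-RMPGM, with an explicit $\mathcal O(1/k^2)$ bound and the asymptotic rate $o(1/k^2)$ (Theorem 2). It uses no exponential map, inverse retraction or curvature bound. The result holds under the hypotheses of [15, Theorem 2], and also under geodesic convexity of the sums $F_i$ (Proposition 1). To our knowledge, it is the first accelerated rate for composite multiobjective descent on general Riemannian manifolds.
- **Faster rates under growth.** Under growth of order $\alpha>2$, the same algorithm has the rate $\mathcal O(k^{-2\alpha/(\alpha-2)})$. For $\alpha=2$ it has an accelerated linear rate (Theorem 3).
- **Inexact and adaptive variants.** These rates persist under a constant relative error in the subproblems (Theorem 4) and under backtracking (Theorem 5).

Several ingredients come from earlier work. The subproblem with one offset per objective is that of [11]. Running momentum steps in a fixed tangent space follows Criscitiello and Boumal [16]. The velocity correction is in the spirit of Tseng [17] and Monteiro and Svaiter [18]. Energy tests, and the principle that long travel certifies a decrease, are used for nonconvex problems in [19, 20]. Restarting at several scales to avoid unknown constants goes back to works such as [21, 22, 23]. The main new estimate is Lemma 5.

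Section 2 fixes the setting. Section 3 presents the method and its analysis. Sections 4 and 5 treat the two variants, Section 6 gives examples on sharpness, and Section 7 concludes.

## 2 Preliminaries

Let $\mathcal M$ be a smooth finite-dimensional Riemannian manifold. We study
$$
\min_{x\in\mathcal M}F(x),\qquad F=(F_1,\dots,F_m)^\top,\qquad F_i=f_i+g_i\colon\mathcal M\to\mathbb R\cup\{+\infty\}.
$$
The componentwise order is written $\preceq$, and $\Delta_m$ is the unit simplex. We omit base points from norms and inner products. A *retraction* is a smooth map $R$ from an open neighborhood of the zero section of $T\mathcal M$ to $\mathcal M$ with $R_x(0)=x$ and $\mathrm DR_x(0)=\mathrm{id}$. When $x$ is fixed, a hat denotes the pullback to $T_x\mathcal M$, as in $\hat F_i=F_i\circ R_x$.

We write $\partial$ for the Clarke subdifferential and $F_i^\circ$ for the Clarke directional derivative. A point $x$ is *Pareto stationary* if $\max_iF_i^\circ(x;\xi)\ge0$ for all $\xi\in T_x\mathcal M$. We use the Fermat, sum, maximum and chain rules of [24, Section 2.3]. We also use the fact that, for a locally Lipschitz function, $\partial$ is locally bounded, has a closed graph, and equals the convex hull of the limits of nearby gradients [24, Sections 2.1 and 2.5].

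**Assumption 1.** $F(x_0)$ is finite and $\omega:=\{x:F(x)\preceq F(x_0)\}$ is compact.

**Assumption 2.** There are $r_0,L,G>0$ such that, for all $x\in\omega$ and all $i$, the following hold on the closed ball of radius $r_0$ in $T_x\mathcal M$. The functions $\hat f_i$ and $\hat g_i$ are defined, finite and $(G/2)$-Lipschitz, the gradient $\nabla\hat f_i$ is $L$-Lipschitz, and $\hat g_i+\frac L2\|\cdot\|^2$ is convex.

Assumption 2 is a regularity condition and does not make the problem convex. It implies that each $F_i$ is locally Lipschitz near $\omega$.

Following [9], define
$$
\sigma(x,z):=\min_i\{F_i(x)-F_i(z)\},\qquad u_0(x):=\sup_{z\in\mathcal M}\sigma(x,z).
$$
Then $u_0\ge0$, and $u_0$ vanishes exactly at the weakly Pareto optimal points. For $x\in\omega$, only points with $F(z)\preceq F(x)$ matter, so the supremum is attained in $\omega$. Since $\sigma(x,z)\ge\sigma(x,y)+\sigma(y,z)$, we have
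$$
u_0(y)\le u_0(x)-\sigma(x,y),\qquad x,y\in\omega. \tag{2}
$$

## 3 Accelerated proximal gradient method for multiobjective optimization on Riemannian manifolds

Fix $x\in\omega$ and $\ell>0$. Let $\eta,y\in T_x\mathcal M$ satisfy $\|\eta\|<r_0$ and $\|y\|\le r_0/2$. The subproblem is
$$
\min_{\|\xi\|\le r_0}\ \max_i\varphi_i(\xi)+\frac\ell2\|\xi-y\|^2, \tag{3}
$$
where
$$
\varphi_i(\xi):=\hat f_i(y)+\langle\nabla\hat f_i(y),\xi-y\rangle+\hat g_i(\xi)-\hat F_i(\eta).
$$
For $\eta=y=0$, this is the subproblem of RMPGM restricted to a ball. At an interior minimizer $\eta^+$ there are $\gamma_i\in\partial\hat g_i(\eta^+)$ and $\lambda\in\Delta_m$, supported on the indices maximizing $\varphi_i(\eta^+)$, such that
$$
\sum_i\lambda_i\big(\nabla\hat f_i(y)+\gamma_i\big)+\ell(\eta^+-y)=0. \tag{4}
$$
We update the velocity with a combination of exact subgradients at the new point:
$$
w:=\sum_i\lambda_i\big(\nabla\hat f_i(\eta^+)+\gamma_i\big). \tag{5}
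$$
By (4), $w=\ell(y-\eta^+)+\sum_i\lambda_i(\nabla\hat f_i(\eta^+)-\nabla\hat f_i(y))$. Computing $w$ thus costs one extra gradient per objective.

The analysis uses only the following properties of this step.

**Definition 1.** Let $\|\eta^+\|<r_0$, $\lambda\in\Delta_m$ and $w\in\sum_i\lambda_i\partial\hat F_i(\eta^+)$. Put $h=\eta^+-\eta$ and $d_i=\hat F_i(\eta^+)-\hat F_i(\eta)$. The triple $(\eta^+,\lambda,w)$ is *admissible* for $(\eta,y)$ if
$$
\|w+\ell(\eta^+-y)\|\le\tfrac1{16}\|w\|, \tag{S1}
$$
$$
\max_id_i\le\sum_i\lambda_id_i+\tfrac1{16\ell}\|w\|^2, \tag{S2}
$$
$$
\sum_i\lambda_id_i\le\langle w,h\rangle+\tfrac\ell{32}\|h\|^2. \tag{S3}
$$

**Lemma 1.** *Suppose Assumption 2 holds and $\ell\ge\bar L:=\max\{32L,\,5G/r_0\}$. Then (3) is strongly convex, its minimizer is interior, and (4)–(5) define an admissible triple.*

*Proof.* The objective of (3) is $(\ell-L)$-strongly convex. Let $\varrho=\|\eta^+-y\|$. Each $\varphi_i$ is $G$-Lipschitz, so comparison with $\xi=y$ gives $\frac\ell2\varrho^2\le G\varrho$. Hence $\varrho<r_0/2$, and $\eta^+$ is interior.

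By (4), $\|w+\ell(\eta^+-y)\|\le L\varrho\le\ell\varrho/32$. Therefore $\|w\|\ge\frac{31}{32}\ell\varrho$, and (S1) follows.

Next, $|d_i-\varphi_i(\eta^+)|\le L\varrho^2/2$, and $\lambda$ is supported on the maximizing indices. Thus
$$
\max_id_i-\sum_i\lambda_id_i\le L\varrho^2\le\frac{32}{961}\,\frac{\|w\|^2}{\ell},
$$
which gives (S2).

Finally, $\hat F_i+L\|\cdot\|^2$ is convex, so $d_i\le\langle\gamma,h\rangle+L\|h\|^2$ for every $\gamma\in\partial\hat F_i(\eta^+)$. Averaging with the weights $\lambda_i$ gives (S3). ∎

Throughout Sections 3 and 4, $\ell\ge\bar L$ is fixed. The method consists of *epochs*, each carried out in one tangent space.

> **Algorithm 1: $\mathrm{Epoch}(x,T)$**
>
> Step 0. Set $\eta_0=v_0=0\in T_x\mathcal M$ and $t=0$.
>
> Step 1. Set $\beta_t=t/(t+1)$ and $y_t=\eta_t+\beta_tv_t$. If $t=T$ or $\|y_t\|>r_0/2$, return $R_x(\eta_t)$.
>
> Step 2. Compute the triple $(\eta_{t+1},\lambda^t,w_t)$ for $(\eta_t,y_t)$ by (3)–(5). Set $v_{t+1}=\beta_tv_t-w_t/\ell$.
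>
> Step 3. Test whether
> $$\max_i\{\hat F_i(\eta_{t+1})-\hat F_i(\eta_t)\}\le\frac\ell2\big(\beta_t\|v_t\|^2-\|v_{t+1}\|^2\big)-\frac{\|w_t\|^2}{8\ell}. \tag{6}$$
> If (6) fails, return $R_x(\eta_t)$. Otherwise accept the step, increase $t$ by one, and go to Step 1.

> **Algorithm 2: Accelerated RMPGM (A-RMPGM)**
>
> Set $x=x_0$. For each stage $s=0,1,2,\dots$ and each $j=0,\dots,s$, perform the update $x\leftarrow\mathrm{Epoch}(x,2^j)$ a total of $N_{s,j}$ times, where
> $$N_{s,j}:=\left\lceil\frac{2^{s-j}}{(1+\min\{j,s-j\})^2}\right\rceil.$$

We call $T$ the *length* of the epoch, even if the epoch stops early. One *iteration* means one solution of (3), accepted or not. We let $x_k$ be the output of the last epoch completed within $k$ iterations, or $x_0$ if there is none.

Stage $s$ uses at most $\sum_j2^jN_{s,j}\le(\pi^2/3+2)2^s<6\cdot2^s$ iterations. Hence
$$
\text{stages }0,\dots,s\text{ are completed within }12\cdot2^s\text{ iterations.} \tag{7}
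$$
For $k\ge12$, put $s(k)=\lfloor\log_2(k/12)\rfloor$. Stage $s(k)$ is complete at iteration $k$, and $2^{s(k)}>k/24$.

### 3.1 Global convergence analysis

This subsection uses only Assumptions 1 and 2. Within an epoch, write
$$
p_t=\beta_tv_t,\qquad a_t=w_t/\ell,\qquad h_t=\eta_{t+1}-\eta_t,
$$
$$
c_t=\sum_i\lambda_i^t\big(\hat F_i(\eta_{t+1})-\hat F_i(\eta_t)\big)-\langle w_t,h_t\rangle .
$$
The number $c_t$ measures the failure of convexity along the step. By (S1),
$$
v_{t+1}=p_t-a_t,\qquad\|h_t-v_{t+1}\|\le\|a_t\|/16. \tag{8}
$$

**Lemma 2.** *If (6) fails at step $t$, then $t\ge1$, $\|h_t\|\le2\|p_t\|$, and*
$$
c_t>\frac\ell4\|a_t\|^2+\frac\ell{2t}\|p_t\|^2. \tag{9}
$$

*Proof.* We have $2\langle a_t,v_{t+1}\rangle=\|p_t\|^2-\|v_{t+1}\|^2-\|a_t\|^2$. By (S2) and (8), the left side of (6) is at most
$$
c_t+\ell\langle a_t,v_{t+1}\rangle+\frac\ell8\|a_t\|^2
=c_t+\frac\ell2\big(\|p_t\|^2-\|v_{t+1}\|^2\big)-\frac{3\ell}8\|a_t\|^2.
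$$
Failure of (6) therefore implies
$$
c_t>\frac\ell4\|a_t\|^2+\frac\ell2\beta_t(1-\beta_t)\|v_t\|^2.
$$
On the other hand, (8) gives $\|h_t\|^2\le2\|p_t\|^2+4\|a_t\|^2$. By (S3), $c_t\le\frac\ell{16}\|p_t\|^2+\frac\ell8\|a_t\|^2$.

Comparing the two bounds yields $2\|a_t\|^2<\|p_t\|^2$. Thus $p_t\ne0$, so $t\ge1$, and $\|h_t\|\le2\|p_t\|$. Since $\beta_t(1-\beta_t)\|v_t\|^2=\|p_t\|^2/t$, we obtain (9). ∎

In particular, the first step of an epoch is always accepted. If an epoch starts at $x$ and returns $x^+$, we call $\delta:=\sigma(x,x^+)$ its *decrease*.

**Lemma 3.** *Suppose an epoch started at $x\in\omega$ accepts $n$ steps. Then $\delta\ge0$, so $x^+\in\omega$. With $\nu:=\sqrt{\delta/\ell}$,*
$$
\|v_n\|^2\le2\nu^2,\qquad\sum_{t=0}^n\|v_t\|^2\le2n\nu^2,\qquad\sum_{t=0}^{n-1}\|h_t\|^2\le4n\nu^2,\qquad\|a_0\|^2\le8\nu^2. \tag{10}
$$
*Moreover, for all $i$ and $0\le t\le n$,*
$$
\hat F_i(\eta_n)\le\hat F_i(\eta_t)+\frac\ell2\|v_t\|^2. \tag{11}
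$$

*Proof.* Summing (6) from $t$ to $n-1$ gives (11). Summing from $0$ and keeping all terms gives
$$
\frac12\|v_n\|^2+\frac12\sum_{t=0}^{n-1}\frac{\|v_t\|^2}{t+1}+\frac18\sum_{t=0}^{n-1}\|a_t\|^2\le\frac\delta\ell .
$$
This proves $\delta\ge0$ and the first, second and fourth bounds in (10). For the third, multiply this inequality by $4n$ and use $\|h_t\|^2\le2\|v_{t+1}\|^2+\|a_t\|^2/128$, which follows from (8). ∎

Consequently $x_k\in\omega$, and $F(x_k)$ decreases to a finite limit $F^\infty$. By continuity, $F=F^\infty$ at every accumulation point. Let $z_s$ be the output of stage $s$, with $z_{-1}=x_0$, and set
$$
U_s:=u_0(z_s),\qquad b_s:=\min_i\{F_i(z_s)-F_i^\infty\}.
$$
Then $0\le b_s\le U_s$. By (2), $u_0(x_k)$ is nonincreasing. The decreases of the epochs in stage $s$ sum to at most $b_{s-1}$. Hence, for every $j\le s$,
$$
\text{stage }s\text{ contains an epoch of length }2^j\text{ with }\delta\le b_{s-1}/N_{s,j}. \tag{12}
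$$

The first step $\eta_1$ of an epoch is the RMPGM step on the ball of radius $r_0$. As in [15], we use its norm to measure stationarity.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 2 has the following properties.*

1. *$F(x_{k+1})\preceq F(x_k)$ for all $k$, and $\{x_k\}$ has an accumulation point.*
2. *Every accumulation point is Pareto stationary.*
3. *An epoch with $\|\eta_1\|\le\epsilon$ occurs within $\mathcal O(\epsilon^{-2})$ iterations.*

*Proof.* Part 1 follows from Lemma 3 and the compactness of $\omega$.

For part 2, take a sequence of epochs whose starting points $x$ converge to $x_*$. Their decreases tend to zero, so $w_0\to0$ by (10) and $\eta_1\to0$ by (8). The chain rule gives
$$
w_0=\mathrm DR_x(\eta_1)^*\sum_i\lambda_i^0\gamma_i,\qquad\gamma_i\in\partial F_i(R_x(\eta_1)).
$$
In a chart at $x_*$, pass to a subsequence along which the multipliers and subgradients converge. In the limit, $\sum_i\lambda_i^*\gamma_i^*=0$ with $\lambda^*\in\Delta_m$ and $\gamma_i^*\in\partial F_i(x_*)$. Thus $\max_iF_i^\circ(x_*;\xi)\ge\sum_i\lambda_i^*\langle\gamma_i^*,\xi\rangle=0$ for every $\xi$.

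For part 3, note that $N_{s,0}=2^s$. By (10) and (12), stage $s$ contains an epoch of length one with
$$
\|\eta_1\|^2\le\frac{4U_{s-1}}{\ell\,2^s}. \tag{13}
$$
Now use $U_{s-1}\le u_0(x_0)$ and (7). ∎

### 3.2 Convergence rate analysis

#### 3.2.1 Global rate under convexity

Convexity is needed only along the curves of some retraction $E$, such as the exponential map. The algorithm does not use $E$.

**Definition 2.** Fix a retraction $E$ and $\rho>0$, and let $F(x)$ be finite. A vector $\xi\in T_x\mathcal M$ is a *convex direction* if, for all $i$ and all $t\in[0,1]$ with $t\|\xi\|\le\rho$, the points below are defined and
$$
F_i(E_x(t\xi))\le(1-t)F_i(x)+tF_i(E_x(\xi)). \tag{14}
$$

**Assumption 3.** There are a retraction $E$, an open set $\Omega'\supseteq\omega$, and $\rho,D>0$ such that:

1. every $\xi\in T_x\mathcal M$ with $x\in\Omega'$ and $\|\xi\|\le\rho$ is a convex direction;
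2. for all $x,z\in\omega$, there is a convex direction $\xi$ with $E_x(\xi)=z$ and $\|\xi\|\le D$.

The next lemma describes what remains of convexity after the pullback by $R_x$.

**Lemma 4.** *Under Assumptions 1–3, there is $r\in(0,\min\{r_0,\rho\}]$ with the following property. Let $x\in\omega$ and $B=\{\eta\in T_x\mathcal M:\|\eta\|<r\}$. There is a map $V\colon B\times B\to T_x\mathcal M$ such that, for all $\eta,\eta',\zeta\in B$ and all $i$,*
$$
\hat F_i(\zeta)\ge\hat F_i(\eta)+\langle\gamma,V(\eta,\zeta)\rangle\qquad\text{for all }\gamma\in\partial\hat F_i(\eta), \tag{15}
$$
$$
\|V(\eta,\zeta)-(\zeta-\eta)\|\le\frac{\|\zeta-\eta\|^2}r,\qquad\|V(\eta,\zeta)-V(\eta',\zeta)\|\le2\|\eta-\eta'\|. \tag{16}
$$
*Furthermore, if $\|\eta\|\le r/4$ and $\xi\in T_{R_x(\eta)}\mathcal M$ satisfies $\|\xi\|\le r/4$, then*
$$
E_{R_x(\eta)}(\xi)=R_x(\zeta)\quad\text{for some }\zeta\in B\text{ with }\|\zeta-\eta\|\le2\|\xi\|. \tag{17}
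$$

*Proof.* By the inverse function theorem, the local inverses $R_x^{-1}(z)$ and $E_x^{-1}(z)$ are smooth in $(x,z)$ near the diagonal. Define
$$
V(\eta,\zeta):=\mathrm DR_x(\eta)^{-1}\big[E_{R_x(\eta)}^{-1}(R_x(\zeta))\big],\qquad W(\eta,\xi):=R_x^{-1}\big(E_{R_x(\eta)}(\xi)\big).
$$
Since $\omega$ is compact, these maps are defined and have bounded second derivatives for small arguments, uniformly in $x\in\omega$.

We have $V(\eta,\eta)=0$ and $\mathrm D_\zeta V(\eta,\eta)=\mathrm{id}$, and hence $\mathrm D_\eta V(\eta,\eta)=-\mathrm{id}$. Also $W(\eta,0)=\eta$ and $\mathrm D_\xi W(0,0)=\mathrm{id}$. So for small $r$ we have $\|\mathrm D_\eta V\|\le2$, $\|\mathrm D_\xi W\|\le2$ and $\|\mathrm D_\zeta^2V\|\le2/r$. This proves (16) and (17).

Reduce $r$ so that $R_x(B)\subset\Omega'$ and so that $\xi:=E_{R_x(\eta)}^{-1}(R_x(\zeta))$ has norm at most $\rho$ for all $\eta,\zeta\in B$. For small $t>0$, (14) gives
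$$
\hat F_i(W(\eta,t\xi))\le(1-t)\hat F_i(\eta)+t\hat F_i(\zeta).
$$
The curve $t\mapsto W(\eta,t\xi)$ has initial velocity $V(\eta,\zeta)$. Hence (15) holds with $\gamma=\nabla\hat F_i(\eta)$ wherever $\hat F_i$ is differentiable. Taking limits and convex combinations extends it to all Clarke subgradients. ∎

By (15) and (16), $c_t\le\|w_t\|\|h_t\|^2/r$ inside $B$. The factor $\|w_t\|$ is what allows this error to be absorbed, and it is the reason for the correction (5).

**Lemma 5.** *Suppose Assumptions 1–3 hold. Let an epoch of length $T$ start at $x\in\omega$ and return $x^+$ with decrease*
$$
\delta\le\frac{\ell r^2}{64T^2}.
$$
*Then every convex direction $\xi$ at $x^+$ satisfies*
$$
\sigma\big(x^+,E_{x^+}(\xi)\big)\le\frac{19\sqrt{\ell\delta}}T\,\|\xi\|+14\delta. \tag{18}
$$

*Proof.* Let $n$ be the number of accepted steps. By hypothesis, $\nu\le r/(8T)$.

*Step 1: the epoch does not stop early.* By (10) and the Cauchy–Schwarz inequality,
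$$
\|\eta_t\|\le2n\nu\le\frac r4\quad(0\le t\le n),\qquad\|p_n\|^2\le2\nu^2\le\frac{r^2}{32T^2}.
$$
Suppose that $n<T$. Since $\|y_n\|\le r/2\le r_0/2$, the test (6) must have failed at $t=n$. Lemma 2 gives $\|h_n\|\le2\|p_n\|<r/2$, so the rejected point $\eta_{n+1}$ lies in $B$. Apply (15) and (16) with $(\eta,\zeta)=(\eta_{n+1},\eta_n)$ and average with $\lambda^n$. We get
$$
c_n\le\frac{\ell\|a_n\|\|h_n\|^2}r
\le\frac\ell4\|a_n\|^2+\frac{16\ell\|p_n\|^4}{r^2}
\le\frac\ell4\|a_n\|^2+\frac\ell{2T^2}\|p_n\|^2.
$$
This contradicts (9). Hence $n=T$ and $x^+=R_x(\eta_T)$.

*Step 2: short directions.* Let $\|\xi\|\le r/4$, and choose $\zeta$ by (17) with $\eta=\eta_T$. Put
$$
V_t=V(\eta_t,\zeta),\qquad\sigma_t=\min_i\{\hat F_i(\eta_t)-\hat F_i(\zeta)\}.
$$
A minimum is at most any convex combination, so (15) gives $\sigma_{t+1}\le-\langle w_t,V_{t+1}\rangle$. The velocity update can be written as
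$$
-(t+1)w_t=\ell\big((t+1)v_{t+1}-tv_t\big).
$$
Summation by parts, followed by (16) and (10), yields
$$
\begin{aligned}
\sum_{t=1}^Tt\sigma_t
&\le\ell T\langle v_T,V_T\rangle+\ell\sum_{t=1}^{T-1}t\langle v_t,V_t-V_{t+1}\rangle\\
&\le\ell T\|v_T\|\|V_T\|+2\ell T\sum_{t=1}^{T-1}\|v_t\|\|h_t\|\\
&\le\sqrt2\,\ell T\nu\|V_T\|+4\sqrt2\,T^2\delta.
\end{aligned}
$$
By (11), $\sigma_T\le\sigma_t+\frac\ell2\|v_t\|^2$. By (10), $\frac\ell2\sum_{t=1}^Tt\|v_t\|^2\le T^2\delta$. Therefore
$$
\frac{T(T+1)}2\,\sigma_T\le\sqrt2\,\ell T\nu\|V_T\|+(4\sqrt2+1)T^2\delta.
$$
Since $V(\zeta,\zeta)=0$, (16) and (17) give $\|V_T\|\le2\|\eta_T-\zeta\|\le4\|\xi\|$. Using $\ell\nu=\sqrt{\ell\delta}$, we conclude that
$$
\sigma\big(x^+,E_{x^+}(\xi)\big)=\sigma_T\le\frac{12\sqrt{\ell\delta}}T\|\xi\|+14\delta. \tag{19}
$$

*Step 3: long directions.* Let $\|\xi\|>r/4$ and $t=r/(4\|\xi\|)$. By (14),
$$
t\,\sigma(x^+,E_{x^+}(\xi))\le\sigma(x^+,E_{x^+}(t\xi)).
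$$
Applying (19) to $t\xi$ gives
$$
\sigma\big(x^+,E_{x^+}(\xi)\big)\le\Big(\frac{12\sqrt{\ell\delta}}T+\frac{56\delta}r\Big)\|\xi\|.
$$
Finally, $\delta/r=\sqrt{\ell\delta}\,\nu/r\le\sqrt{\ell\delta}/(8T)$, and (18) follows. ∎

**Remark 1.** A Euclidean relative of Step 2 is the window estimate [13, Lemma 4.5], which also bounds the merit function by kinetic energy. That proof expands squared distances. Here only the Lipschitz continuity of $V(\cdot,\zeta)$ is used, which is why (1) is unnecessary.

We now state the main result.

**Theorem 2.** *Suppose Assumptions 1–3 hold. Let $r$ be as in Lemma 4, and set*
$$
\chi:=\max\Big\{1,\ \frac Dr,\ \frac{u_0(x_0)}{\ell r^2}\Big\}.
$$
*Then Algorithm 2 has the following properties.*

1. *There is an absolute constant $C$ such that, for all $k\ge1$,*
$$
u_0(x_k)\le C\chi^3\log^4(2\chi)\,\frac{\ell r^2}{k^2}. \tag{20}
$$
2. *$u_0(x_k)=o(1/k^2)$.*
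3. *An epoch with $\|\eta_1\|\le\epsilon$ occurs within $o(\epsilon^{-2/3})$ iterations.*

*Proof.* 1. Set $\theta_j=\ell r^2/(64\cdot4^j)$ and $Q=166\chi$. Note that $2^{-j}\sqrt{\ell\theta_j}=8\theta_j/r$. By Lemma 5 and Assumption 3, an epoch of length $2^j$ with $\delta\le\theta_j$ satisfies
$$
u_0(x^+)\le19D\,2^{-j}\sqrt{\ell\delta}+14\delta\le\Big(\frac{152D}r+14\Big)\theta_j\le Q\theta_j. \tag{21}
$$
Let $q$ be any positive integer with $N:=2^q/(q+1)^2\ge4Q$. Then $N_{s,s-q}\ge N$ for all $s\ge q$. We claim that
$$
U_{s-1}\le4Q\theta_{s-q}\quad\text{and}\quad U_s\le Q\theta_{s-q}\qquad(s\ge q). \tag{22}
$$
For $s=q$, the first inequality holds because $U_{q-1}\le u_0(x_0)\le64\chi\theta_0$. Suppose it holds for some $s\ge q$. By (12), stage $s$ contains an epoch of length $2^{s-q}$ whose decrease $\delta_s$ satisfies
$$
\delta_s\le b_{s-1}/N\le U_{s-1}/N\le\theta_{s-q}. \tag{23}
$$
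Let $x_s^+$ be the output of this epoch. By (21),
$$
U_s\le u_0(x_s^+)\le Q\theta_{s-q}=4Q\theta_{s+1-q}.
$$
This proves (22) by induction.

If $k\ge12\cdot2^q$, apply (22) with $s=s(k)$ to obtain
$$
u_0(x_k)\le9Q\,4^q\,\ell r^2/k^2.
$$
For smaller $k$, the same bound follows from $u_0(x_k)\le\chi\ell r^2$. The least permitted $q$ satisfies $2^q\le1328\chi q^2$, so $2^q=\mathcal O(\chi\log^2(2\chi))$. This proves (20).

2. We first show that $b_s=o(4^{-s})$. By compactness, the distance from $x_s^+$ to the set of accumulation points of $\{x_k\}$ tends to zero. For large $s$, there are therefore vectors $\xi_s$ with $\|\xi_s\|\to0$ such that $E_{x_s^+}(\xi_s)$ is an accumulation point. These vectors are eventually convex directions, and $F(E_{x_s^+}(\xi_s))=F^\infty$. From (18), (23) and $N\ge664$,
$$
b_s\le\sigma\big(x_s^+,E_{x_s^+}(\xi_s)\big)\le\frac{152\|\xi_s\|}r\,\theta_{s-q}+\frac{14}{664}\,b_{s-1}.
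$$
The sequence $4^sb_s$ is bounded by (22). The last inequality shows that its upper limit $\Lambda$ satisfies $\Lambda\le\frac{56}{664}\Lambda$, so $\Lambda=0$.

It follows from (23) that $\delta_s=o(4^{-s})$. The first inequality in (21) now gives
$$
U_s\le19D\,2^{q-s}\sqrt{\ell\delta_s}+14\delta_s=o(4^{-s}).
$$
Since $u_0(x_k)\le U_{s(k)}$, part 2 follows.

3. By part 2, the right side of (13) is $o(8^{-s})$. The claim follows from (7). ∎

**Remark 2.** When $\chi=D/r$, the right side of (20) equals $C\chi\log^4(2\chi)\,\ell D^2/k^2$. This is the Euclidean accelerated bound multiplied by a nearly linear geometric factor. The algorithm uses none of $D$, $r$ and $\chi$.

#### 3.2.2 Faster rates under a growth condition

**Assumption 4.** There are $\mu>0$ and $\alpha\ge2$ such that every $x\in\omega$ has a convex direction $\xi$ with $\sigma(x,E_x(\xi))=u_0(x)\ge\mu\|\xi\|^\alpha$.

For $m=1$, this is a Hölderian growth condition. It holds with $\alpha=2$ and $E=\mathrm{Exp}$ if $\mathcal M$ is complete and connected and all $F_i$ are geodesically $2\mu$-strongly convex. Indeed, $z\mapsto-\sigma(x,z)$ is then $2\mu$-strongly convex, vanishes at $x$, and has minimum $-u_0(x)$.

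**Theorem 3.** *Suppose Assumptions 1–4 hold. If $\alpha>2$, then $u_0(x_k)=\mathcal O(k^{-2\alpha/(\alpha-2)})$. If $\alpha=2$ and $\kappa:=\max\{1,\ell/\mu\}$, then for an absolute constant $c>0$ and all large $k$,*
$$
u_0(x_k)\le u_0(x_0)\exp\Big(-\frac{c\,k}{\sqrt\kappa\,\log^2(2\kappa)}\Big).
$$

*Proof.* Let $\alpha>2$ and $\tau=2\alpha/(\alpha-2)$, so that $\frac12+\frac1\alpha=1-\frac1\tau$. In the proof of Theorem 2, choose $q$ so large that also $14/N\le2^{-\tau-2}$. We have $U_s\le u_0(x_s^+)\le U_{s-1}$. Assumption 4, (18) and (23) then give
$$
U_s\le19\mu^{-1/\alpha}\sqrt\ell\,2^{q-s}U_{s-1}^{1-1/\tau}+2^{-\tau-2}U_{s-1}.
$$
By Young's inequality, $U_s\le2^{-\tau-1}U_{s-1}+C'2^{-\tau s}$ with $C'$ independent of $s$. Hence $2^{\tau s}U_s$ is bounded, which proves the first claim.

Let $\alpha=2$ and $j=\lceil\log_2\sqrt\kappa\rceil$. For large $s$ we have $U_{s-1}\le\theta_j$, so Lemma 5 applies to every epoch of length $2^j$ in stage $s$. With Assumption 4, it gives
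$$
u_0(x^+)\le19\sqrt{u_0(x^+)\,\delta}+14\delta,
$$
and hence $u_0(x^+)\le400\delta$. By (2), $u_0(x^+)\le\frac{400}{401}u_0(x)$. Stage $s$ contains at least $2^{s-j}/(j+1)^2$ such epochs. Taking $s=s(k)$ and using $2^j<2\sqrt\kappa$ completes the proof. ∎

#### 3.2.3 Comparison with the hypotheses of RMPGM

We recall two notions from [5, 15]. A function $\phi$ is *retraction-convex* for $E$ on $\Omega$ if, for each $x\in\Omega$, the function $\phi\circ E_x$ on $\{\xi:E_x(\xi)\in\Omega\}$ has a supporting affine function at every point. It is *retraction-smooth* if, on the same sets,
$$
\phi(E_x(\xi))\le\phi(x)+\langle\operatorname{grad}\phi(x),\xi\rangle+\mathrm{const}\cdot\|\xi\|^2.
$$
We call $\phi$ *locally weakly convex* if, in a chart near each point, it becomes convex after adding a multiple of the squared norm.

**Proposition 1.** *Let Assumption 1 hold, and let all $f_i,g_i$ be finite on an open set $\Omega\supseteq\omega$. In each of the following cases, Assumptions 2 and 3 hold for every retraction $R$.*

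*(a) The hypotheses of [15, Theorem 2] hold for some retraction $E$. That is, on $\Omega$ each $f_i$ is $C^1$, retraction-smooth and retraction-convex, each $g_i$ is locally Lipschitz and retraction-convex, $E$ satisfies (1), and $D_0:=\sup_{z\in\Omega}\|E_{x_0}^{-1}z\|<\infty$.*

*(b) On $\Omega$, each $\operatorname{grad}f_i$ is locally Lipschitz, each $g_i$ is geodesically convex or locally weakly convex, and each $F_i$ is convex along geodesic segments. Any two points of $\omega$ are joined by a minimizing geodesic in $\Omega$.*

*Proof.* In case (b), take $E=\mathrm{Exp}$. Choose a relatively compact neighborhood $\Omega'$ of $\omega$ and $\rho>0$ such that $E_x(\xi)\in\Omega$ whenever $x\in\Omega'$ and $\|\xi\|\le\rho$. Assumption 3 is then immediate in case (b), for any positive $D\ge\operatorname{diam}\omega$.

In case (a), evaluate an affine support of $F_i\circ E_x$ at $t\xi$ at the points $0$ and $\xi$, and combine the two inequalities. This gives (14). Condition (1) with $x=x_0$ gives $\|E_y^{-1}z\|^2\le(4+\kappa_\Omega)D_0^2$ for $y,z\in\omega$. Thus Assumption 3 holds.

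We turn to Assumption 2. In a chart, $E_x^{-1}z=z-x+\mathcal O(|z-x|^2)$ locally uniformly. In case (a), $g_i$ has at each $x$ a vector $\gamma$ with $g_i(z)\ge g_i(x)+\langle\gamma,E_x^{-1}z\rangle$ for nearby $z$, and $\gamma$ is bounded by the local Lipschitz constant. The same is true of a finite geodesically convex function, which is locally Lipschitz and subdifferentiable [25]. In the chart we therefore have
$$
g_i(z)\ge g_i(x)+\gamma'\cdot(z-x)-K|z-x|^2
$$
for some vector $\gamma'$, with $K$ locally uniform. So $g_i$ is locally weakly convex in all cases.

In case (a), retraction-smoothness and retraction-convexity similarly give
$$
|f_i(z)-f_i(x)-\nabla f_i(x)\cdot(z-x)|\le K|z-x|^2.
$$
Apply this to the pairs $(x,z)$, $(x,z+e)$ and $(z,z+e)$, where $|e|=|z-x|$. We obtain $|(\nabla f_i(z)-\nabla f_i(x))\cdot e|\le6K|z-x|^2$. Hence the gradient is locally Lipschitz.

Both properties pass to the pullbacks. For the gradients, this is the chain rule. For $g_i$, substitute
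$$
R_x(\zeta)-R_x(\eta)=\mathrm DR_x(\eta)[\zeta-\eta]+\mathcal O(\|\zeta-\eta\|^2)
$$
into the lower bound above, using that $\gamma'$ is locally bounded. The resulting constants are locally uniform in $(x,\eta)$. Choose $r_0$ so that $R$ maps the compact set $\{(x,\eta):x\in\omega,\ \|\eta\|\le r_0\}$ into $\Omega$. A finite cover of this set yields $L$ and $G$. ∎

The next observation shows that removing (1) is what admits general retractions. As usual, $R_x^{-1}z$ means the local inverse when $z$ is close to $x$.

**Proposition 2.** *If $R$ satisfies (1) on an open set $\Omega$, then $R_x^{-1}z=\mathrm{Exp}_x^{-1}z$ for every $z\in\Omega$ and all $x$ near $z$.*

*Proof.* Let $\psi(x)=\|R_x^{-1}z\|$. Taking $y=R_x(\eta)$ in (1) gives
$$
\psi^2(R_x(\eta))=\psi^2(x)-2\langle R_x^{-1}z,\eta\rangle+\mathcal O(\|\eta\|^2).
$$
Thus $\operatorname{grad}\psi^2(x)=-2R_x^{-1}z$, and $\|\operatorname{grad}\psi\|=1$ on a punctured neighborhood of $z$. Integration along short geodesics gives $\psi\le\operatorname{dist}(\cdot,z)$.

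Conversely, $\psi$ has a positive minimum on the boundary of a small ball about $z$. So for $x$ near $z$, the integral curve of $-\operatorname{grad}\psi$ from $x$ stays in that ball. It tends to $z$ and has length $\psi(x)$. Hence $\psi=\operatorname{dist}(\cdot,z)$ near $z$, and $\operatorname{grad}\psi^2(x)=-2\,\mathrm{Exp}_x^{-1}z$. ∎

## 4 Inexact version of the accelerated method

The inexact method of [15] uses relative tolerances that tend to zero and is shown to converge globally. Here a constant tolerance preserves the accelerated rates.

In Step 2 of Algorithm 1, allow any $\eta^+$ with $\|\eta^+\|<r_0$, any $\lambda\in\Delta_m$ and any $\gamma_i\in\partial\hat g_i(\eta^+)$ such that
$$
\begin{aligned}
\Big\|\sum_i\lambda_i\big(\nabla\hat f_i(y)+\gamma_i\big)+\ell(\eta^+-y)\Big\|&\le\frac\ell{64}\|\eta^+-y\|,\\
\max_i\varphi_i(\eta^+)-\sum_i\lambda_i\varphi_i(\eta^+)&\le\frac\ell{64}\|\eta^+-y\|^2.
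\end{aligned} \tag{24}
$$
Define $w$ by (5). The exact solution satisfies (24).

**Theorem 4.** *Theorems 1–3 remain valid for steps satisfying (24).*

*Proof.* Their proofs use only admissibility. Let $\varrho=\|\eta^+-y\|$. Since $L\le\ell/32$, the argument of Lemma 1 gives
$$
\|w+\ell(\eta^+-y)\|\le\tfrac3{64}\ell\varrho,\qquad\max_id_i-\sum_i\lambda_id_i\le\tfrac3{64}\ell\varrho^2.
$$
In particular, $\|w\|\ge\frac{61}{64}\ell\varrho$. Conditions (S1) and (S2) follow from $\frac3{61}<\frac1{16}$ and $\frac{192}{3721}<\frac1{16}$. The proof of (S3) is unchanged. ∎

## 5 Method with an adaptive proximal parameter

Conditions (S1)–(S3) involve only computed quantities, so they can be used to choose $\ell$. We assume that the subproblem solver returns a triple of the form (5) or reports failure, and that its output satisfies (24) whenever $\ell\ge\bar L$.

> **Algorithm 3: Adaptive A-RMPGM**
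>
> Run Algorithm 2, starting with any $\ell=\ell_0>0$. Whenever the solver does not return an admissible triple, double $\ell$ and repeat the current epoch from its starting point.

Discarded subproblems are included in the iteration count.

**Theorem 5.** *Under Assumptions 1 and 2, Algorithm 3 doubles $\ell$ at most $H:=\max\{0,\lceil\log_2(\bar L/\ell_0)\rceil\}$ times, and the conclusions of Theorem 1 hold. If Assumption 3 also holds, then for all $k\ge1$,*
$$
u_0(x_k)\le C(1+H)^2\,\bar\chi^3\log^4(2\bar\chi)\,\frac{\ell_0r^2}{k^2},\qquad
\bar\chi:=\max\Big\{1,\ \frac{2^{H/2}D}r,\ \frac{u_0(x_0)}{\ell_0r^2}\Big\},
$$
*where $C$ is absolute, and parts 2 and 3 of Theorem 2 remain valid. If Assumption 4 holds as well, Theorem 3 is valid with the final value of $\ell$.*

*Proof.* By the proof of Theorem 4, no doubling occurs once $\ell\ge\bar L$. Every completed epoch consists of admissible steps for a single $\ell\in[\ell_0,2^H\ell_0]$. Lemmas 2, 3 and 5 therefore apply to it.

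Define $\theta_j$ with $\ell_0$ in place of $\ell$. If an epoch of length $2^j$ has $\delta\le\theta_j$, Lemma 5 gives
$$
u_0(x^+)\le\big(152\cdot2^{H/2}D/r+14\big)\theta_j\le166\bar\chi\,\theta_j.
$$
Thus (22) holds with $Q=166\bar\chi$. Up to the end of stage $s$, each doubling discards at most $2^s$ iterations. So (7) holds with $12+H$ in place of $12$, and the stated bound follows as in Theorem 2.

For the remaining claims, note that $\ell$ is constant from some stage on, and choose $q$ beyond that stage. The proofs of those claims use the earlier stages only through monotonicity. The discarded iterations change $k$ by a bounded amount. ∎

## 6 Examples

**Example 1 (RMPGM does not attain the accelerated rate).** Take $m=1$, $\mathcal M=\mathbb R$, $R_x(\eta)=x+\eta$, $g=0$ and $f(x)=|x|^\alpha/\alpha$ with $\alpha>2$. From $x_0=1$, RMPGM with parameter $\tilde L>\alpha-1$ is the recursion $x_{k+1}=x_k-x_k^{\alpha-1}/\tilde L$. Since $x_{k+1}^{2-\alpha}-x_k^{2-\alpha}\to(\alpha-2)/\tilde L$, its merit function has exact order $k^{-\alpha/(\alpha-2)}$. As $\alpha$ is arbitrary, no exponent greater than $1$ holds for RMPGM in general. On this example, Theorem 3 doubles the exponent.

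**Example 2 (the order of (20) is optimal).** This is a version of the classical construction in [26]. Take $m=1$, $g=0$, $\mathcal M=\mathbb R^n$ with $n=2K$, and start at the origin. Write $y_j=x^{(j)}-x^{(j+1)}$ for the differences of coordinates, with $x^{(n+1)}=0$. Let
$$
f(x)=\frac12\sum_{j=1}^ny_j^2-x^{(1)}=\frac12\sum_{j=1}^n(y_j-1)^2-\frac n2.
$$
We may take $L=4$ and $D=r=r_0=2n^{3/2}$. Then $G=4LD$ and $\ell=32L$ are permitted, and $\chi=1$. So (20) reads $u_0(x_k)=\mathcal O(LD^2/k^2)$ with an absolute constant.

A method that stays in the span of its observed gradients has $x^{(j)}=0$ for $j>K$ after $K$ gradient evaluations. Its merit value is therefore at least $K/2=LD^2/(256K^2)$. Within this class of methods, the order $k^{-2}$ cannot be improved uniformly in the dimension. This is consistent with part 2 of Theorem 2, which concerns one fixed problem.

## 7 Conclusion

We improved the $\mathcal O(1/k)$ merit rate for composite multiobjective descent on Riemannian manifolds to an explicit $\mathcal O(1/k^2)$ bound and an asymptotic $o(1/k^2)$ rate. The result needs weaker hypotheses than the earlier rate theorem and holds for every retraction. It extends to inexact subproblems and to an adaptively chosen proximal parameter.

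The method requires gradients of the pullbacks at nonzero tangent vectors, and hence the differential of the retraction. Without convexity, Theorem 1 assumes Lipschitz gradients, whereas the global convergence theorem of [15] uses only a one-sided smoothness bound. The absolute constants are large, and we have not tested the method numerically. We do not know the optimal dependence on the geometric factor $\chi$.
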